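# On Training Shallow Univariate ReLU Networks at Fixed Width: Global Convergence and Implicit Bias without a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a one-hidden-layer ReLU network trained to classify points of an interval whose labels change sign $r$ times. We prove that gradient flow (GF) from the standard He initialization drives the population loss to zero at rate $O(t^{-1/2})$, at a width that does not depend on the target accuracy. The weights diverge, and every limiting direction has $O(r)$ linear regions. On $n$ samples the same width gives training loss $O(1/n)$ and test error $O(\log n/n)$, for every $n$. We also prove global convergence for gradient descent (GD) with a constant step size. The main tool is a gradient inequality with a sharp constant. It implies that the loss times the squared norm of the weights is almost non-increasing, long before the data are separated.

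## 1 Introduction

End-to-end guarantees for neural classifiers are often proved in two stages. An analysis near the initialization shows that the training set gets separated. The theory of margin maximization (Lyu and Li, 2020; Ji and Telgarsky, 2020b) then describes what follows. The second stage starts only when the loss is below about $1/n$. If the classes touch, reaching this level takes weights that grow with $n$. To keep such weights near the initialization, one must let the width or the initial scale grow with $n$ too.

Safran, Vardi and Lee (2022) carried out this program for univariate networks whose labels change sign $r$ times. They obtained zero loss and $O(r)$ linear regions, with hidden weights initialized at scale at least $n^2\sqrt{rk}$, where $k$ is the width. They noted that this scale is unusual, and singled out the extension to GD as an important problem. Their analysis leaves open whether one fixed, ordinarily initialized network keeps learning as data and training time grow. Such a network must eventually move its breakpoints by large amounts, and could lose those it needs.

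We show that it does keep learning. Our argument bridges the gap between the two stages: it applies from a small *constant* loss down to loss $O(1/n)$, and down to zero on the population.

Section 2 gives the setting and the main theorem. Section 3 treats optimization, Section 4 the implicit bias, and Section 5 generalization. The longer proofs are in the appendices.

### Our contributions

- We prove that GF from standard initialization has loss $O(t^{-1/2}+1/n)$. The required width and the hidden constant are polynomial in the parameters of the distribution, and independent of $n$ and $t$ (Theorem 2.1).
- We prove that $\|\theta\|\,\|\nabla L(\theta)\|\ge(2-o(1))L(\theta)$ whenever $L$ is small and $\|\theta\|^2L$ is bounded, uniformly in the width (Theorem 3.2). This replaces margin monotonicity when there is no margin.
- We obtain the same rate in time for GD with a constant step size, down to loss $O(\sqrt{\log n/n})$ (Theorem 3.3).
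- We recover the bias towards $O(r)$ linear regions at fixed width and standard initialization, for the population loss and for stratified samples (Theorems 4.1 and 4.2).

### Related work

**Convergence near initialization.** Ji and Telgarsky (2020a) and Telgarsky (2023) need width polynomial in the inverse of the tangent kernel margin. Here that margin is $O(n^{-1/2})$ on a sample and zero on the population. Gentile and Welper (2022) treat univariate population regression, down to an error that depends on the width. Chizat and Bach (2020) allow large movements, but take infinite width and assume convergence.

**Convergence at fixed width.** Guarantees are known for halfspaces with leaky activations (Brutzkus et al., 2018; Frei et al., 2021), for regression on one neuron (Xu and Du, 2023), and locally for several neurons (Zhou et al., 2021). Nguyen et al. (2026) study a two-neuron classifier on univariate data. Closest to us, Marion and Berthier (2023) learn univariate step functions to arbitrary accuracy at fixed width. They use sigmoid-like units and two learning rates, and both the sharpness of the units and the ratio of the rates depend on the accuracy. We know of no earlier guarantee for arbitrary $r$ in which the architecture, initialization and step size are all independent of the accuracy.

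**Implicit bias in univariate networks.** Boursier and Flammarion (2023) and Drabik et al. (2026) describe minimum-norm classifiers. The latter also show that a skip connection makes every KKT point optimal. These results do not say whether training reaches such a point.

**Techniques.** Our first stage adapts the piecewise linear descent direction and the path-length argument of Safran et al. (2022). Splitting the gradient into radial and tangential parts follows Lyu and Li (2020).

## 2 Preliminaries and main result

**Notations.** The letters $c,C$ denote universal positive constants. The letters $K,K_0,K_1,\dots$ denote numbers between $2$ and a fixed polynomial in the parameters $A,1/\rho,1/\delta$ introduced below. They never depend on the width, the sample size or the time. The value of $K$ may change from line to line.

**Neural networks.** Put $\tilde x=(x,1)$, $u_j=(w_j,b_j)$ and $\sigma(s)=\max\{s,0\}$. The network with parameters $\theta=(U,v)=(u_j,v_j)_{j\le k}$ is
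$$f(x)=\sum_{j=1}^k v_j\,\sigma(u_j\cdot\tilde x).$$
Neuron $j$ has breakpoint $-b_j/w_j$. We write $N=\|\theta\|^2$, so $f$ is $N/2$-Lipschitz.

**The loss.** Given labels $y(x)\in\{\pm1\}$ and a training distribution $P$, set
$$q=yf,\qquad L=\int\ell(q)\,dP,\qquad d\lambda=|\ell'(q)|\,dP,\qquad \nu=\int q\,d\lambda .$$
Here $\ell(q)$ is $e^{-q}$ or $\log(1+e^{-q})$. Both losses satisfy
$$0<\ell''\le|\ell'|\le\ell\le e^{-q},\qquad |\ell'(q)|\ge\tfrac12e^{-\max\{q,0\}}.\tag{1}$$

**GF and GD.** Let $g_j=\int y\,\sigma'(u_j\cdot\tilde x)\,\tilde x\,d\lambda$, where each occurrence of $\sigma'(0)$ may be any number in $[0,1]$. The negative gradient $G$ has $u_j$-component $v_jg_j$ and $v_j$-component $u_j\cdot g_j$. Hence
$$\langle G_v,v\rangle=\nu,\qquad \langle G,\theta\rangle=2\nu.$$
GD is the iteration $\theta\leftarrow\theta+\eta G$. GF is any absolutely continuous curve with $\dot\theta=G$ almost everywhere, which includes all solutions of the Clarke differential inclusion. Along GF,
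$$\dot L=-\|G\|^2,\qquad \dot N=4\nu,\qquad \tfrac{d}{dt}\|v\|^2=\tfrac{d}{dt}\|U\|^2=2\nu.\tag{2}$$
The chain rule is valid here because the derivative of $t\mapsto u_j(t)\cdot\tilde x$ vanishes almost everywhere on its zero set.

### 2.1 Assumptions

**Assumption 2.1 (Initialization).** The weights are independent, with $w_j,b_j\sim\mathcal N(0,\sigma_{\rm h}^2)$ and $v_j\sim\mathcal N(0,\sigma_{\rm o}^2)$, where $\sigma_{\rm h}\ge1$ and $\sigma_{\rm o}\sigma_{\rm h}\sqrt k\le2$.

This includes the initialization of He et al. (2015), $\sigma_{\rm h}^2=2$ and $\sigma_{\rm o}^2=2/k$, with biases drawn like the weights. It also includes that of Safran et al. (2022).

**Assumption 2.2 (Data).** The inputs have an $A$-Lipschitz density $\mu$ on $[-1,1]$ with $1/A\le\mu\le A$. The label changes sign exactly at $Z=\{z_1<\dots<z_r\}$, where $r\ge1$. With $z_0=-1$ and $z_{r+1}=1$, every *label interval* $(z_m,z_{m+1})$ has length at least $\rho$.

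The lower bound and Lipschitz condition on $\mu$ are additional to the assumptions of Safran et al. (2022).

For $2\le n<\infty$, $P$ is the empirical distribution of an i.i.d. or a *stratified* sample. The latter draws one point from $\mu$ conditioned on each of $n$ consecutive intervals of mass $1/n$. For $n=\infty$ we take $P=\mu$, and read $1/n$ and $\log n/n$ as $0$.

### 2.2 Main result

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, let $\delta\in(0,1)$, and suppose that*
$$k\ge\frac C\rho\log\frac{2r}\delta,\qquad k\sigma_{\rm h}^2\ge K.\tag{3}$$
*For each $2\le n\le\infty$, with probability at least $1-\delta$, every GF trajectory satisfies, for all $t\ge K$,*
$$L(\theta(t))\le K\Big(\frac1{\sqrt t}+\frac1n\Big),\qquad \Pr_{x\sim\mu}\big[y(x)f(x)\le0\big]\le K\Big(\frac1{\sqrt t}+\frac{k\log n}n\Big).$$
*If $n=\infty$, then $1/K\le\|\theta\|^2L\le K$ for all large $t$, and every limit point of $\theta/\|\theta\|$ has at most $21(r+1)$ linear regions on $[-1,1]$.*

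Under He initialization, (3) asks for a width polynomial in $A,1/\rho,1/\delta$. With a larger constant $\sigma_{\rm h}$, width $O(r\log(2r/\delta))$ suffices when $\rho=\Omega(1/r)$.

**Remark 2.1 (Training is not lazy).** Small loss forces $N\ge1/(K(L+\log n/n))$, as shown in Appendix A. By (2) the two layers gain the same squared norm. So at fixed width and scale, the hidden layer moves arbitrarily far as $n$ and $t$ grow.

**Remark 2.2 (Exact interpolation).** For finite $n$ the theorem eventually leaves at most $K$ misclassified training points. We prove convergence to exactly zero loss for large stratified samples, and for i.i.d. samples with $n\le k\sigma_{\rm h}^2/K$. We do not prove it for larger i.i.d. samples. Their longest gap has order $\log n/n$, which is too long by a constant factor for our argument.

## 3 A fixed width leads to small loss

Assumptions 2.1 and 2.2 and condition (3) are in force from now on. All statements hold on the events of Lemmas A.1 and B.1, whose joint probability is at least $1-\delta/2$. Those lemmas define $K_0\le K_1$. Put
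$$W^2=k\sigma_{\rm h}^2,\qquad L_1=64K_1^2/W^2,\qquad B_1=512K_1^3.$$

The first stage of training reaches a small constant loss with a controlled norm.

**Proposition 3.1.** *While $L>L_1$, GF satisfies $\|G\|^2\ge\min\{L^2,L^3\}/K$. At the first time when $L\le L_1$, we have $NL\le B_1/2$.*

The proof is in Appendix B. After this time we use no information about where the breakpoints are. We rely instead on the following property of the loss surface. Let
$$\xi(L)=L^{1/200}+(nL)^{-1/4}.$$

**Theorem 3.2.** *Let $B\ge K_0$. Every network, of any width, with*
$$NL\le B\qquad\text{and}\qquad B^C/n\le L\le B^{-C}$$
*satisfies $\|G\|\sqrt N>4L$ or $\nu\ge(1-\xi(L))L$. In both cases,*
$$\|G\|\sqrt N\ge2(1-\xi(L))\,L.\tag{4}$$

The proof is in Appendix C. We show that a small gradient confines the points with small $q$ to short intervals around the label changes. On each of them the network is almost affine, and the two classes have almost equal $\lambda$-mass. Multiplying an affine function by $1+\epsilon$ shrinks such an interval by the same factor, and its loss with it. This yields $\nu\ge(1-o(1))L$.

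The constant $2$ is essential. With any smaller constant, the computation below would not preserve the hypothesis $NL\le B$.

*Proof of the loss bound in Theorem 2.1.* By (3), $L_1\le B_1^{-C}$. Start at the time given by Proposition 3.1. While $NL\le B_1$ and $L\ge B_1^C/n$, equations (2) and (4) give
$$\frac{d\log N}{dt}=\frac{4\nu}N\le\frac{2\|G\|}{\sqrt N}\le(1+2\xi)\frac{\|G\|^2}L=-(1+2\xi)\frac{d\log L}{dt}.\tag{5}$$
For large $C$, the total increase of $\log(NL)$ is therefore at most
$$\int_{B_1^C/n}^{B_1^{-C}}\frac{2\xi(l)}l\,dl\le400B_1^{-C/200}+8B_1^{-C/4}<\log2.$$
So $NL<B_1$ until $L\le B_1^C/n$. During this period, (4) gives $\|G\|^2\ge L^2/N\ge L^3/B_1$.

Hence $\dot L\le-\min\{L^2,L^3\}/K$ from time $0$ until $L\le B_1^C/n$. Integrating this inequality proves the bound, since $L$ never increases. ∎

The argument survives discretization, even though the weights diverge and the empirical loss is not smooth.

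**Theorem 3.3.** *Let $\ell$ be the logistic loss, and suppose also that $\sigma_{\rm o}^2\le\delta/(4k)$. With probability at least $1-\delta$, GD with any constant step size $\eta\le1/(Kk\sigma_{\rm h}^2)$ satisfies*
$$\min_{t\le T}L(\theta_t)\le K\Big(\frac1{\sqrt{\eta T}}+\sqrt{\frac{\log n}n}\Big)\qquad\text{for all }T\ge1.$$

The extra condition scales the output weights of He initialization by $\sqrt{\delta/8}$. The proof is in Appendix D.

## 4 The implicit bias of GF at fixed width

On the population, no network has a positive margin, so margin maximization does not apply. The neurons nevertheless collapse onto $O(r)$ locations. A *knot* of a network is the breakpoint of a neuron with $v_jw_j\ne0$.

**Theorem 4.1.** *Let $n=\infty$. Then $1/K\le NL\le K$ for all large $t$, and every limit point of $\theta(t)/\|\theta(t)\|$ has at most $21r+20$ distinct knots in $(-1,1)$.*

For finite samples we use Theorem 4.2 of Safran et al. (2022), whose proof depends on the teacher only through the number $r$ of label changes. It gives the following. If GF reaches $L<\ell(0)/n$, then $L\to0$, and $\theta$ converges in direction to a KKT point of the maximum-margin problem with at most $32r+67$ linear regions.

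**Theorem 4.2.** *There is $n_0=n_0(A,\rho,\delta)$ with the following property. Suppose that $k\sigma_{\rm h}^2\ge Kn$, or that the sample is stratified and $n_0\le n<\infty$. Then GF converges to zero loss, and converges in direction to a network with at most $32r+67$ linear regions.*

In particular, one width, $Kn_0$, suffices for stratified samples of every size. Our bound on $n_0$ is doubly exponential in $K$. Both theorems are proved in Appendix E.

## 5 Small loss leads to a generalization bound

**Corollary 5.1.** *Every network of width $k$ has test error at most $K(L+k\log n/n)$.*

*Proof.* Up to finitely many points, the set $\{q\le0\}$ is a disjoint union of at most $k+r+1$ intervals. By (R2) below, each such interval $J$ has length at most $h+K_0P(J)$, where $h\le K\log n/n$. Finally, $P(q\le0)\le2L$ and $\mu\le A$. ∎

Together with Section 3 and Theorem 4.1, this proves Theorem 2.1. By Theorem 3.3, GD at a fixed width and step size reaches test error $\epsilon$ within $O(\epsilon^{-2})$ steps, from $\tilde O(\epsilon^{-2})$ samples.

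## References

- E. Boursier and N. Flammarion. Penalising the biases in norm regularisation enforces sparsity. NeurIPS, 2023.
- A. Brutzkus, A. Globerson, E. Malach and S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR, 2018.
- L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.
- K. Drabik, B. Lewis, A. Puch, E. Boursier, P. Hofman, M. Englert and R. Lazić. Minimal-norm univariate two-layer ReLU classification. arXiv:2609.28438, 2026.
- S. Frei, Y. Cao and Q. Gu. Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise. ICML, 2021.
- R. Gentile and G. Welper. Approximation results for gradient descent trained shallow neural networks in 1d. arXiv:2209.08399, 2022.
- K. He, X. Zhang, S. Ren and J. Sun. Delving deep into rectifiers. ICCV, 2015.
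- Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020a.
- Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020b.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- P. Marion and R. Berthier. Leveraging the two-timescale regime to demonstrate convergence of neural networks. NeurIPS, 2023.
- Q. Nguyen, R. Yadav, P. Mody and M. Schmidt. A minimal ReLU classifier on non-linearly separable data. arXiv:2610.23007, 2026.
- I. Safran, G. Vardi and J. D. Lee. On the effective number of linear regions in shallow univariate ReLU networks. NeurIPS, 2022.
- G. Shorack and J. Wellner. *Empirical Processes with Applications to Statistics.* Wiley, 1986.
- M. Telgarsky. Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789; ICLR, 2023.
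- W. Xu and S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. COLT, 2023.
- M. Zhou, R. Ge and C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021.

## A Preliminaries on the sample

**Lemma A.1.** *There is $K_0\ge\max\{A,1/\rho\}$ such that the following hold with probability at least $1-\delta/4$. Here $h=K_0\log n/n$ for i.i.d. samples, $h=K_0/n$ for stratified samples, and $h=0$ for $n=\infty$.*

- **(R1)** *$P(\operatorname{dist}(x,Z)\le t)\le K_0t$ for all $t\ge0$.*
- **(R2)** *Every interval $J\subseteq[-1,1]$ has $P(J)\le K_0(|J|+h)$. If $|J|\ge h$, then also $P(J)\ge|J|/K_0$.*
- **(R3)** *If $z\in Z$, $t\le\rho$, and $J$ is $[z,z+t]$ or $[z-t,z]$, then*
$$|P(J)-\mu(z)t|\le K_0\big(t^2+t^{2/3}n^{-1/3}+1/n\big).$$

*Proof.* The case $n=\infty$ is immediate. A stratified sample has $|P(J)-\mu(J)|\le2/n$ for all intervals, and has a point within $t$ of $Z$ with probability at most $2rAnt$. These two facts give all three properties.

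For i.i.d. samples, let $F_n$ be the empirical distribution function of $n$ uniform variables on $[0,1]$. Then $F_n(p)/p$ is a reverse martingale and $(F_n(p)-p)/(1-p)$ is a martingale (Shorack and Wellner, 1986). The maximal inequality for the first gives (R1). For (R2), apply Chernoff's bound to a partition into intervals of $\mu$-mass about $C\log(n/\delta)/n$.

For (R3), Kolmogorov's inequality gives, for $p_0\le1/2$,
$$\Pr\Big[\sup_{p\le p_0}|F_n(p)-p|>a\Big]\le\frac{2p_0}{na^2}.$$
Take $p_0=2^i/n$ and $a=K2^{2i/3}/n$. Sum over $i\ge0$ and over the $2r$ sides of points of $Z$. Since $|\mu(J)-\mu(z)t|\le At^2$, this proves (R3) when $\mu(J)\le1/4$. Otherwise $t>1/(4A)$, and the term $K_0t^2$ suffices. ∎

Since $\ell(1)>1/6$, property (R2) implies that
$$\text{an interval on which }q\le1\text{ has length at most }h+6K_0L.\tag{6}$$
Apply this on both sides of $z_1$, and recall that $f$ is $N/2$-Lipschitz. We obtain
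$$N\ge\frac1{K(L+h)}\qquad\text{whenever }L+h\le1/K.\tag{7}$$

## B Proof of Proposition 3.1

**Lemma B.1.** *There is $K_1\ge K_0$ such that the following holds with probability at least $1-\delta/4$. At initialization, $N\le K_1W^2$, $\|v\|\le K_1$ and $\sup_{[-1,1]}|f|\le K_1$. Moreover, given (R1), every $\theta$ with $\|U-U(0)\|\le W/K_1$ satisfies*
$$\nu\ge-L/2\quad\Longrightarrow\quad\|G\|\ge WL^2/K_1.\tag{8}$$

*Proof.* The first three bounds follow from Markov's inequality, using
$$\mathbb E\sup|f|\le\mathbb E|f(0)|+\int_{-1}^1\mathbb E|f'(x)|\,dx\le6.$$

Consider the $2r+3$ targets $-2$, $z_m+\rho/3$ and $z_{m+1}-\rho/3$, for $0\le m\le r$. With probability at least $c\rho$, a neuron starts with $w_j\in[\sigma_{\rm h},2\sigma_{\rm h}]$ and with its breakpoint within $\rho/20$ of a given target. By (3) and Chernoff's bound, every target has at least $c\rho k/2$ such neurons.

If $\|U-U(0)\|\le W/K_1$ with $K_1$ large, at most $c\rho k/4$ neurons have moved by more than $\rho\sigma_{\rm h}/200$. We can thus form $p\ge c\rho k/4$ disjoint families with one neuron per target. Each of these neurons has $w_j\ge\sigma_{\rm h}/2$ and a breakpoint within $\rho/10$ of its target.

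For each family, define a continuous piecewise linear function $\varphi$ with these breakpoints. It vanishes up to the first breakpoint and is constant after the last. At each breakpoint $\tau$ but the first, it equals $y(\tau)\operatorname{dist}(\tau,\{z_0,\dots,z_{r+1}\})$. Its slopes are at most $2$ in absolute value, and
$$y\varphi\ge\frac\rho{16}\operatorname{dist}(\cdot,Z)\quad\text{on }[-1,1].$$
The family represents $\varphi$ with output weights of size at most $8/\sigma_{\rm h}$. Averaging over the families gives a vector $\bar v$ with $\|\bar v\|^2\le64(2r+3)/(p\sigma_{\rm h}^2)\le K/W^2$. Pairing $\bar v$ with $G_v$ shows that
$$\|G\|\ge WD/K,\qquad\text{where } D=\int\operatorname{dist}(x,Z)\,d\lambda.$$

By convexity of $\ell$ and (R1), every $\alpha>0$ satisfies
$$L+\nu\le\alpha D+\int\ell(\alpha\operatorname{dist}(x,Z))\,dP\le\alpha D+K_0/\alpha.$$
If $\nu\ge-L/2$, choosing $\alpha=4K_0/L$ gives $D\ge L^2/(16K_0)$. This proves (8). ∎

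*Proof of Proposition 3.1.* We use two properties of GF, stated with enough slack to cover GD later.

- **(P1)** The loss is non-increasing, and $\|d\theta\|\le2|dL|/\|G\|$.
- **(P2)** The norm $\|v\|$ does not increase when $\nu<-L/2$.

While $\|U-U(0)\|\le W/K_1$, these properties and (8) give $\|v\|\le K_1+2K_1/(WL)$. When $\nu<-L/2$, we have $\|G\|\ge|\nu|/\|v\|\ge L/(2\|v\|)$. So in all cases
$$\frac1{\|G\|}\le\frac{2K_1}L+\frac{4K_1}{WL^2}.$$
The initial loss is at most $e^{K_1}$. By (P1) and (3), the length travelled while $L\ge L_1/2$ is at most
$$4K_1(K_1+2\log W)+\frac{16K_1}{WL_1}\le\frac W{2K_1}.$$
The condition on $U$ therefore persists, and $N\le4K_1W^2$. At the first time when $L\le L_1$, we get $NL\le256K_1^3=B_1/2$. Before that time $W\sqrt L\ge8K_1$, so
$$\|v\|\le K_1+L^{-1/2},\qquad 1/\|G\|\le2K_1/L+L^{-3/2}.\tag{9}$$
The second bound is the remaining claim. ∎

## C Proof of Theorem 3.2

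Put
$$H=\tfrac1{100}\log(1/L),\qquad \omega=LH/B,\qquad d=L^{0.9}.$$
We write $O^*(a)$ for a quantity of size at most $(BH)^{C'}a$, with $C'$ universal. The constant $C$ is chosen last. The hypothesis $L\le B^{-C}$ then makes $H\ge3$ and every such factor $(BH)^{C'}$ smaller than $L^{-0.001}$. At $z\in Z$ we set $q(z)=-|f(z)|$. Note that $P(Z)=0$.

**Lemma C.1.** *Suppose that $B\ge K_0$, $NL\le B$, $\|G\|\sqrt N\le4L$, $L\le B^{-C}$ and $h\le\omega$. Then each $z\in Z$ has a closed interval $I_z\ni z$ of length $O^*(L)$, its core, and a number $a_z>0$ with the following properties.*

1. *Outside the cores, $q>H$. At each endpoint of $I_z$ other than $z$, $q=H$.*
2. *On $I_z\setminus\{z\}$, $q(x)=a_z|x-z|+y(x)f(z)+O^*(L^{1/2})$. Also $f(z)=O^*(1)$ and $L/B\le1/a_z\le2h+12K_0L$.*
3. *$\int_{I_z}y\,d\lambda=O^*(L^{1.01})$.*

*Proof.* **Step 1: consequences of a small loss.** The function $f$ is $B/L$-Lipschitz, so it varies by at most $H$ over a distance $\omega$. By (1) and (R2):

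- **(a)** Every subinterval of $[-1,1]$ of length $d$ contains a point with $q>6H$. Otherwise $L\ge dL^{0.06}/(2K_0)>L$.
- **(b)** Every interval of length $\omega$ on which $q\le6H$ has $\lambda$-mass at least $\omega L^{0.06}/(2K_0)\ge L^{1.1}$.

By (a) and the Lipschitz bound, $q\ge-BL^{-0.1}$ everywhere. So $|f|\le BL^{-0.1}$ wherever $q\le6H$.

**Step 2: cutting the line into pieces.** Call neuron $j$ *settled* if $w_j\ne0$ and $\|g_j\|\le L^{3/2}$. The sum of the other neurons has Lipschitz constant at most
$$L^{-3/2}\sum_j\|v_jg_j\|\,\|u_j\|\le L^{-3/2}\|G\|\sqrt N\le4L^{-1/2}.\tag{10}$$

For a settled neuron, define
$$(\chi_j,e_j)=\begin{cases}(\sigma'(u_j\cdot\tilde x),\,0)&\text{if }w_j>0,\\(1-\sigma'(u_j\cdot\tilde x),\,1)&\text{if }w_j<0.\end{cases}$$
The function $\chi_j$ steps from $0$ to $1$ at the breakpoint $\tau_j$, which we call a *cut*. Renumber the settled neurons so that $\chi_1\ge\dots\ge\chi_p$ pointwise. Set $(\chi_0,e_0,\tau_0)=(1,1,-\infty)$ and $(\chi_{p+1},e_{p+1},\tau_{p+1})=(0,0,\infty)$.

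With $M=\int y\tilde x\,d\lambda$, we have $\int\chi_jy\tilde x\,d\lambda=e_jM\pm g_j$ for $1\le j\le p$. Therefore
$$\Big\|\int(\chi_i-\chi_j)\,y\tilde x\,d\lambda-(e_i-e_j)M\Big\|\le2L^{3/2}\qquad(0\le i<j\le p+1).\tag{11}$$

*Piece* $i$ is the possibly degenerate interval $[\tau_i,\tau_{i+1}]$. Its moment is $M_i=\int(\chi_i-\chi_{i+1})y\tilde x\,d\lambda$, and its signed mass $m_i$ is the second coordinate of $M_i$. The slope of the settled neurons on it is
$$a_i=\sum_{j\le i,\ e_j=0}v_jw_j+\sum_{i<j\le p,\ e_j=1}v_jw_j.$$
Telescoping separately for each neuron gives
$$\sum_{i=0}^p(e_i-e_{i+1})\,a_i=0.\tag{12}$$

A piece is *switching* if $e_i\ne e_{i+1}$. The number of switching pieces is odd. A piece is *pure* if its interior avoids $Z$. It is *steep* if $|a_i|\ge1/d$.

By (10), $f'/a_i\in[1/2,2]$ on a steep piece. A piece is steep whenever $f$ changes by at least $H$ across a subinterval of it of length at most $2d$.

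An *anchor* is a point $x_0\in[-1,1]$ of a steep piece with $q(x_0)\le6H$. Consider the points of that piece in $[-1,1]$ at distance at least $L^{0.7}$ from $x_0$. There
$$|f|\ge\tfrac12L^{-0.2}-BL^{-0.1}>BL^{-0.1}.$$
By Step 1, these points are not in $Z$ and have $q\ge L^{-0.1}$. Since $\lambda$ has total mass at most $L$,
$$\|M_i-m_i\tilde x_0\|\le L^{1.7}+2e^{-L^{-0.1}}\le L^{3/2}.\tag{13}$$
Call a steep piece *loaded* if it has an anchor and $|m_i|\ge L^{1.1}$. By (11), every loaded piece is switching.

**Step 3: producing a loaded piece.** Let $q(\tau)\le H$, and let $z\in Z$ be nearest to $\tau$. Suppose that $|\tau-z|\ge L^{0.6}$, or that the closed segment between $\tau$ and $z$ contains a cut. We claim that some loaded piece has an anchor within $d$ of $\tau$.

Take the closed label interval containing $\tau$. If $\tau\in Z$, take one whose label $y$ has $yf(\tau)\le0$. Move from $\tau$ towards its farther endpoint until $q$ first equals $6H$. By (a), the segment $S$ so covered has length at most $d$.

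By (b) and (11), two cuts in $S$ at distance at least $\omega$ have different values of $e$. So no three cuts in $S$ are pairwise this far apart, and two intervals of length $\omega$ cover all cuts in $S$. Along $S$, $f$ changes by at least $5H$, and these two intervals account for at most $2H$. Hence $f$ changes by at least $H$ across one of the at most three remaining intervals, say $S'$. The piece containing $S'$ is steep and has an anchor in $S'$. Also $|S'|\ge\omega$.

This piece is pure. Indeed, a point of $Z$ in its interior would be within $d+L^{0.7}<L^{0.6}$ of $\tau$, and so would equal $z$. In that case $S$ leads away from $z$, and the assumed cut between $\tau$ and $z$ keeps $z$ out of the interior. By purity and (b), the piece is loaded.

**Step 4: the cores.** Let $z\in Z$, and suppose that no cut within $d$ of $z$ has $q\le H$. On each side of $z$, move until $yf\ge H$ first holds, where $y$ is the label of that side. One of the two moves may have length zero. Let $I_z$ be the interval covered.

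By (a), $I_z$ lies within $d$ of $z$. Since $q\le H$ on it, it contains no cut. On one side, $yf$ rises from $-|f(z)|$ to $H$. So $z$ is an interior point and an anchor of a steep piece, on which $q$ increases away from $z$ on both sides.

**Step 5: no piece is loaded.** Suppose that piece $i$ is loaded, with anchor $x_0$. It is switching and $a_i\ne0$, so by (12) it is not the only switching piece. There are thus at least three.

By (11) and (13), their moments are within $5L^{3/2}$ of $\pm m_i\tilde x_0$, with alternating signs. Read from left to right, their signed masses therefore change sign at least twice.

For each switching piece, the ratio of the first coordinate of its moment to the second is within $20L^{0.4}$ of $x_0$. If the piece is pure, this ratio lies in its closed label interval. If it has an anchor, (13) places the ratio within $2L^{0.4}$ of that anchor.

Now take $z\in Z$ with $|z-x_0|>\rho/3$. A cut within $d$ of $z$ with $q\le H$ would, by Step 3, produce a switching piece anchored within $2d$ of $z$. This is too far from $x_0$. So Step 4 applies, and $z$ is interior to a piece anchored at $z$. For the same reason, this piece is not switching.

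At most one point $z_*\in Z$ is within $\rho/3$ of $x_0$. The pure switching pieces lie in a single label interval, or in the two that meet at $z_*$. At most one switching piece is not pure, and it contains $z_*$ in its interior. The signed mass of a pure piece has the sign of its label. So the signed masses of the switching pieces change sign at most once, a contradiction.

**Step 6: conclusion.** By Steps 3 and 5, no cut in $[-1,1]$ has $q\le H$, so Step 4 applies to every $z$. They also show that each point with $q\le H$ lies in the piece of its nearest $z$. By monotonicity it lies in $I_z$. This proves item 1.

Let $i$ be the piece of $z$, and put $a_z=|a_i|\le B/L$. On one side of $z$ we have $q\le1$ over a length of at least $(1+|f(z)|)/(2a_z)$. By (6),
$$(1+|f(z)|)/a_z\le2h+12K_0L=O^*(L).$$
Hence $f(z)=O^*(1)$ and $|I_z|\le4(H+|f(z)|)/a_z=O^*(L)$. Now (10) gives item 2.

On the rest of piece $i$, $q\ge H+a_z\operatorname{dist}(x,I_z)/2$. By (R1), this part has $\lambda$-mass at most
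$$e^{-H}K_0\big(|I_z|+2/a_z\big)=O^*(L^{1.01}).$$
The piece is not loaded, so $|m_i|<L^{1.1}$. Item 3 follows. ∎

Outside the cores, (1) gives $q|\ell'(q)|\ge\ell(q)$. On the cores we use items 2 and 3. Under the hypotheses of the lemma, we conclude that
$$\nu\ge\int_{\{q>H\}}\ell(q)\,dP+\sum_{z\in Z}\int_{I_z}a_z|x-z|\,d\lambda-O^*(L^{1.01}).\tag{14}$$

*Proof of Theorem 3.2.* Assume that $\|G\|\sqrt N\le4L$. For finite $n$ the hypotheses give $n\ge B^{2C}$, and so $\omega\ge B^{C-1}\log n/(200n)\ge h$. Thus Lemma C.1 applies.

Fix a side of a core with length $t_0>0$, and put $a=a_z$ and $\beta=yf(z)$. Let $F(t)$ be the $P$-mass within distance $t$ of $z$ on that side, and let $E(t)=F(t)-\mu(z)t$. By (R3) and $a\le B/L$, for $t\le t_0$,
$$|E(t)|\le\kappa\,(t+1/a),\qquad \kappa=3K_0\Big(t_0+\Big(\frac B{nL}\Big)^{1/3}\Big)\le\frac1{4A}.$$

Let $\phi(t)=t\,\ell(at+\beta)$. By (1), both $\log\ell$ and $\log|\ell'|$ are 1-Lipschitz, so we may replace $q$ by $at+\beta$ at a cost of $O^*(L^{3/2})$. The contribution of this side to the lower bound on $\nu-L$ from (14) is then
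$$-\int_0^{t_0}\phi'\,dF=-\mu(z)\phi(t_0)-\phi'(t_0)E(t_0)+\int_0^{t_0}\phi''E\,dt.$$
Since $at_0+\beta\ge H-1$, the first two terms are $O^*(L^{1.01})$.

To bound the third, put $Q=\int_0^\infty\ell(at+\beta)\,dt$. With all arguments equal to $at+\beta$, integration by parts gives
$$\int_0^\infty at|\ell'|\,dt=Q,\qquad\int_0^\infty a^2t^2\ell''\,dt=2Q,\qquad\int_0^\infty at\,\ell''\,dt=\int_0^\infty|\ell'|\,dt\le Q.$$
As $\phi''=2a\ell'+a^2t\ell''$, the third term is at most $7\kappa Q$ in absolute value. In the same way,
$$2L\ge\int_0^{t_0}\ell(at+\beta)\,dF\ge(\mu(z)-2\kappa)Q-O^*(L^{1.01}),$$
so $Q\le6AL$. Summing over the at most $2r$ sides,
$$\nu\ge L-252\,rAK_0\Big(\frac B{nL}\Big)^{1/3}L-O^*(L^{1.01})\ge(1-\xi(L))L.$$
Finally, $\|G\|\sqrt N\ge\langle G,\theta\rangle=2\nu$ gives (4). ∎

## D Proof of Theorem 3.3

We argue by induction over the steps, while $L\ge K\sqrt h$ for a large $K$. This also ensures $L\ge B_1^C/n$. The induction hypotheses are:

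- $|v_j|\le\|u_j\|$ for all $j$, and $L\le L(\theta_0)\le K$.
- Until $L\le L_1$, the bounds of Appendix B hold.
- Afterwards, $NL\le B_1$.

By (9) and (4), in both stages
$$NL\le KW^2,\qquad\|v\|\le KL^{-1/2},\qquad\|G\|\ge L^{3/2}/K.\tag{15}$$
For the logistic loss, also $\|G\|\le\sqrt{2N}\min\{1,L\}$. Primes denote values after one step.

**A descent inequality.** Let $\|\Delta\|\le\eta\|G\|$. Moving by $\Delta$ changes $f$ by at most $3\sqrt N\|\Delta\|\le1/2$. In particular, $L'\ge L/2$.

The error in linearizing $f$ is at most $\|\Delta\|^2$ plus one term for each neuron. That term is at most $\sqrt2|v_j|\|\Delta u_j\|$, and vanishes unless $|u_j\cdot\tilde x|\le\sqrt2\|\Delta u_j\|$. This condition defines a subinterval of $[-1,1]$ of length at most $12\|\Delta u_j\|/\|u_j\|$. Using (R2), $|v_j|\le\|u_j\|$, $|\ell'|\le1$ and $\ell''\le\ell$, we obtain
$$L(\theta+\Delta)\le L-\langle G,\Delta\rangle+K(1+NL)\|\Delta\|^2+Kh\|v\|\|\Delta\|.\tag{16}$$
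By (15), the step size makes $K(1+NL)\le1/(4\eta)$. The lower bound on $L$ makes $Kh\|v\|\le\|G\|/4$. Therefore
$$L-L'\ge\eta\|G\|^2/2.\tag{17}$$

**Balance of the layers.** Initially $\|u_j\|^2$ has density at most $1/2$. Since $\sigma_{\rm o}^2\le\delta/(4k)$, with probability at least $1-\delta/4$ all neurons start with $\|u_j\|^2-v_j^2\ge\delta/(4k)$. One step lowers this difference by at most $\eta^2\|G\|^2$. By (17), the total decrease is at most $2\eta L(\theta_0)\le\delta/(4k)$. So $|v_j|\le\|u_j\|$ persists.

**First stage.** Inequality (17) is (P1). If $\nu<-L/2$, then
$$\|v'\|^2\le\|v\|^2-\eta L+2\eta^2NL\le\|v\|^2,$$
which is (P2). The proof of Proposition 3.1 now applies. Its integrands decrease in $L$, so the integrals bound the corresponding sums.

**Second stage.** Here $N\ge1/(KL)\ge1$ by (7). From $N'=N+4\eta\nu+\eta^2\|G\|^2$ and (17),
$$\log(N'/N)\le4\eta\nu/N+(L-L').$$
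If $\|G\|\sqrt N>4L$, then
$$\frac{4\eta\nu}N\le\frac{2\eta\|G\|}{\sqrt N}\le\frac{\eta\|G\|^2}{2L}\le\frac{L-L'}L.$$

Otherwise $(1-\xi)L\le\nu\le2L$ by Theorem 3.2. We cannot afford the factor $1/2$ in (17), so we split the step. Put $\gamma=2\nu/N$ and $\Delta=\eta(G-\gamma\theta)/(1+\eta\gamma)$. Then
$$\theta'=(1+\eta\gamma)(\theta+\Delta),\qquad \langle G,\Delta\rangle\ge\|\Delta\|^2/\eta.$$
By (16), $L(\theta+\Delta)\le L+K\eta h^2N$. This move changes $f$ by at most $12\eta L\le L$. The derivative of $q|\ell'(q)|$ has size at most $C\sqrt{\ell(q)}$, so $\nu(\theta+\Delta)\ge\nu-CL^{3/2}>0$.

The remaining move multiplies $f$ by $1+s$, where $2\eta\gamma\le s\le3\eta\gamma$. Taylor's theorem gives $\ell((1+s)q)\le\ell(q)-sq|\ell'(q)|+s^2$. Altogether,
$$L-L'\ge2\eta\gamma(\nu-CL^{3/2})-9\eta^2\gamma^2-K\eta h^2N\ge\frac{4\eta\nu}N\,(1-\tilde\xi(L))\,L,$$
where $\tilde\xi(L)=\xi(L)+K\sqrt L+Kh^2/L^4$.

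In both cases $\log(N'/N)\le(1+3\tilde\xi(L))\log(L/L')$. Since $L'\ge L/2$,
$$\log\frac{N'L'}{NL}\le C\int_{L'}^L\frac{\tilde\xi(l)}l\,dl.$$
These integrals sum to less than $\log2$, once the constants in (3) and in the threshold $K\sqrt h$ are large enough. So $NL\le B_1$ persists, which closes the induction.

By (15) and (17), each step has $L'\le L-\eta L^3/K$ until $L\le K\sqrt h$. Thus $L^{-2}$ grows by at least $2\eta/K$ per step, and the theorem follows. ∎

## E Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* The bounds on $NL$ follow from Section 3 and (7).

**The gradient aligns with the weights.** In the second stage, use $s=\log(1/L)$ as the time variable. Let $\hat\theta=\theta/\|\theta\|$, let $\alpha$ be the angle between $G$ and $\theta$, and put $X=2L/(\|G\|\sqrt N)$. By (4), $X\le1+2\xi\le2$. By (2),
$$\frac{d\log N}{ds}=X\cos\alpha,\qquad\Big\|\frac{d\hat\theta}{ds}\Big\|=\frac X2\sin\alpha\le\sin\alpha.$$
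The function $1+2\xi-X\cos\alpha$ is at least $\frac12\sin^2\alpha$. Its integral in $s$ is finite, because $\xi$ is integrable and $\log(NL)$ is bounded.

Hence, on $[s,s+1]$, the direction $\hat\theta$ moves by $o(1)$, and at some time $\cos\alpha=1-o(1)$. Every limit point $\bar\theta$ is therefore attained along times at which also $G/\|G\|\to\bar\theta$.

Put $\gamma=\|G\|/\sqrt N\ge L^2/B_1$. Comparing components shows that, along these times,
$$\bar v_j\ne0\quad\Longrightarrow\quad g_j/\gamma\to\bar u_j/\bar v_j\ \text{ and }\ \|\bar u_j\|=|\bar v_j|.$$
Also $f/N$ converges uniformly on $[-1,1]$ to the network $\bar f$ of $\bar\theta$. Since $L\to0$, we have $y\bar f\ge0$.

**Two knots with the same orientation.** Fix an open label interval. By symmetry, assume that its label is $+1$. Let neurons $i,j$ of $\bar\theta$ have distinct knots in it, with $\bar w_i\bar w_j>0$. Name them so that neuron $i$ has the larger active set. Write $p_i=\bar u_i/\|\bar u_i\|$ and $s_i=\operatorname{sign}\bar v_i$, and likewise for $j$.

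At late times in our sequence, $g_i-g_j$ is the integral of $\tilde x\,d\lambda$ between the two breakpoints. Dividing by $\gamma$ and passing to the limit,
$$s_ip_i-s_jp_j=m\tilde x$$
for some $m\ge0$ and some $x$ between the knots. The knots are distinct, so $|p_i\cdot p_j|<1$ and $m>0$. We have $p_i\cdot\tilde x\ge0\ge p_j\cdot\tilde x$. Taking inner products with $p_i$ and with $p_j$ therefore forces $s_i=s_j=1$.

Since $m>0$, the $\lambda$-mass between the breakpoints is eventually at least $mL^2/(2B_1)$. By (1), some point there has $f\le2\log(1/L)+O(1)=o(N)$. So $\bar f$ has a zero in the closed segment between the knots.

**Counting.** It follows that at most two knots in the interval carry a neuron with $\bar v_j<0$, one for each sign of $\bar w_j$. They divide it into at most three open intervals. On each of these, $\bar f$ is convex and nonnegative, and its slope strictly increases at every knot.

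The zero set of $\bar f$ there is an interval, possibly empty, and contains at most two knots. Its complement has at most two components. Each contains at most two knots, again one for each sign of $\bar w_j$. So a label interval contains at most $3\cdot6+2=20$ knots. Including the points of $Z$, the total is at most $20(r+1)+r$. ∎

*Proof of Theorem 4.2.* It suffices to reach $L\le1/(2n)<\ell(0)/n$. If $W^2\ge128K_1^2n$, Proposition 3.1 already does so.

Otherwise the sample is stratified, so $h=K_0/n$. Put $K_2=B_1^C$. By Section 3, GF reaches a point with $L\le K_2/n$ and $NL\le B_1$. Fix $B>B_1$, to be chosen independently of $n$. Consider the subsequent period during which $L\ge1/(2n)$ and $NL\le B$. For $n$ large in terms of $B$, we have $L\le B^{-C}$ and $h\le LH/B$ throughout it.

Suppose that $\|G\|\sqrt N\le4L$, so that Lemma C.1 applies. By (R1), every sample point is at distance at least $1/(K_0n)$ from $Z$. By item 2 of the lemma, $a_z\ge n/K$. At each sample point $\ell(q)\le nL\le K_2$, so (1) gives $|\ell'(q)|\ge\ell(q)/(2K_2)$. Substituting in (14), for large $n$,
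$$\nu\ge L/K-O^*(L^{1.01})\ge L/K_3,$$
where $K_3$ does not depend on $B$.

Thus $\|G\|\sqrt N\ge2L/K_3$ during the whole period. As in (5),
$$\frac{d\log N}{dt}\le-K_3\frac{d\log L}{dt}.$$
So $N$ grows by a factor of at most $(2K_2)^{K_3}$. With $B=2B_1(2K_2)^{K_3}$, the product $NL$ never reaches $B$. The gradient is bounded away from zero during the period, so it ends in finite time, with $L\le1/(2n)$. ∎
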